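# Mixed-Integer Rounding Approximates the Convex Hull of Two Benders Inequalities When All Positive Staffing Levels Are Large

Claude

*Autonomous unpublished manuscript*

We study the strength of cuts obtained by rounding Benders inequalities. Bodur and Luedtke (2014) derived from two such inequalities a family of valid mixed-integer rounding (MIR) inequalities, indexed by a scaling parameter. We prove an approximate converse. Suppose the $n$ integer variables are restricted only to be nonnegative, and their coefficients in the two inequalities differ by at most $\Delta$. At any point whose positive coordinates are all at least $\rho\ge4$, the two inequalities and at most $n$ explicit MIR inequalities come within $2\Delta/\rho$ of the convex hull. This holds for all real data and every $n$. More generally, suppose the positive coordinates can feasibly move by $\rho\ge1$, and the slope differences of the inequalities active in that range have rank $m$ and entries bounded by $\Delta$. Then cuts based on $m$ integer combinations of the variables have error $O(m^2\Delta\rho^{-1/m})$. No fixed number of integer combinations improves the exponent, and neither does any polynomial-time method unless P = NP.

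*Key words:* mixed-integer rounding; Benders decomposition; stochastic integer programming

## 1. Introduction

Staffing and scheduling problems with uncertain demand are often modeled as two-stage stochastic programs with integer first-stage variables. Benders decomposition represents the second-stage cost by linear inequalities in the staffing levels. These inequalities ignore integrality, so the resulting bounds can be weak.

Bodur and Luedtke (2014) addressed this weakness with mixed-integer rounding (MIR). Their Theorem 1, and its Corollary 1 for a pair of Benders inequalities, give a valid inequality for every scaling parameter $\beta>0$. These results do not say how far the inequalities are from the convex hull, or which values of $\beta$ to use. Their implementation tries $1$ and the reciprocals of the absolute coefficient differences.

In this paper, we strengthen their theorem to a two-sided estimate for high volume systems. Consider two inequalities in $n$ nonnegative integer variables whose coefficients differ by at most $\Delta$, and a point whose positive coordinates are at least $\rho\ge4$. We construct at most $n$ scaling parameters from continued fractions. The resulting MIR inequalities, together with the original pair, give a cost estimate at that point within $2\Delta/\rho$ of the best estimate from any valid inequality (Theorem 1 and Corollary 1). The coefficients may be arbitrary real numbers of either sign. With the scaling parameters of Bodur and Luedtke, the error need not decrease with $\rho$ at all.

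We then allow any number of inequalities and additional first-stage constraints. We assume that the positive coordinates can feasibly move by $\rho\ge1$, and that the slope differences of the inequalities active in that range have rank at most $m$ and entries bounded by $\Delta$. Keeping only $m$ combinations of the variables integer then gives error at most $108m^2\Delta\rho^{-1/m}$ (Theorem 2). For rational data and fixed $m$, such a cut can be found in polynomial time.

For each fixed $m$, these results have the best possible order (Theorem 3). With fewer than $m$ integer combinations the error need not vanish, and no larger fixed number improves the exponent. Achieving a better exponent by any method is NP-hard. In particular, for two inequalities the closed-form MIR inequalities attain the best exponent available in polynomial time, unless P = NP.

Section 2 discusses earlier work and Section 3 defines the error that we measure. Section 4 contains the results and proofs, and Section 5 gives an example.

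## 2. Literature review

MIR inequalities are equivalent to split cuts (Nemhauser and Wolsey 1990, Cook et al. 1990). Rules for scaling a row before rounding are studied by Marchand and Wolsey (2001) and Cornuéjols et al. (2003). Extensions include mixing inequalities (Günlük and Pochet 2001) and multistep MIR inequalities (Dash and Günlük 2006, Kianfar and Fathi 2009). For stochastic programs, Bodur et al. (2017) compare ways of using split cuts in Benders decomposition. Lagrangian cuts recover the convex hull for each scenario, but require solving integer programs (Zou et al. 2019, Chen and Luedtke 2022).

Explicit convex hull descriptions of knapsack sets are known for divisible coefficients (Pochet and Wolsey 1995) and for two integer variables (Agra and Constantino 2006). For general rows, Fukasawa and Goycoolea (2011) found experimentally that exact separation adds little to MIR inequalities. Worst-case results include factor-two comparisons of closures for packing and covering problems (Bodur et al. 2018) and two-row examples where split cuts are arbitrarily weak (Basu et al. 2011). Bhardwaj and Narayanan (2026) show that polynomially many rounds of split cuts suffice for rational pure integer programs. We are not aware of an earlier bound for one round of MIR inequalities that vanishes with volume, uniformly in the coefficients and the number of variables.

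Cuts based on a few integer combinations of the variables are the lattice cuts of Dash et al. (2020). Bader et al. (2018) and Paat et al. (2022) study when a few such combinations give an exact reformulation. There, the number required depends on the structure or the subdeterminants of the constraint matrix. In our approximate result it depends only on the rank.

Our proofs use several known ideas. We replace data by Diophantine approximations, as in Frank and Tardos (1987), and round from a vertex, as in Beck and Fiala (1981). The first step in the proof of Theorem 1 is a one-row version of the result of Andersen et al. (2005) that split cuts arise from bases. The lower bounds use the cropped cube and its half-integral points (Chvátal et al. 1989, Cornuéjols and Li 2002) and the aggregation of equations (Glover and Woolsey 1972).

## 3. Problem formulation

Let $P\subseteq\mathbb R^n_+$ be a polyhedron of first-stage decisions and let $\mathcal L$ index a finite set of Benders inequalities. Define
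$$q(y):=\max_{\ell\in\mathcal L}\,(d_0^\ell-d^\ell y)\quad\text{for }y\in P,$$
and $q(y):=+\infty$ otherwise. The mixed-integer set of interest and the lower boundary of its convex hull are
$$Z:=\{(z,y)\in\mathbb R\times\mathbb Z^n: z\ge q(y)\},\qquad q^*(y):=\inf\{z:(z,y)\in\operatorname{conv}Z\}.$$
Every valid linear inequality $z\ge h(y)$ for $Z$ satisfies $h\le q^*$. The *error* of a family of such inequalities at $\bar y$ is $q^*(\bar y)$ minus the supremum of their right-hand sides at $\bar y$.

For an integer matrix $\Pi$ with $r$ rows, let
$$Z^\Pi:=\{(z,y)\in\mathbb R\times\mathbb R^n: z\ge q(y),\ \Pi y\in\mathbb Z^r\},$$
and define $q^\Pi$ from $Z^\Pi$ in the same way. Inequalities valid for $Z^\Pi$ are valid for $Z$. The three functions are convex and satisfy $q\le q^\Pi\le q^*$. Adding an affine function to $q$ adds the same function to $q^\Pi$ and $q^*$.

We write convex combinations as expectations, and all random vectors take finitely many values. The vector of ones is $\mathbf 1$, the $i$th unit vector is $e_i$, and $a^+:=\max\{a,0\}$.

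## 4. Solution methodology

We begin with two lemmas on rounding a point without changing its mean. We use them first for MIR inequalities and then for larger sets of Benders inequalities. After proving lower bounds, we describe the consequence for a master problem.

### 4.1. Unbiased rounding

LEMMA 1. *Let $\theta\in\mathbb R^k$ and let $F$ be a real $s\times k$ matrix. There are random vectors $\xi,\xi'$ such that $\theta+\xi$ is a vertex of the cube $\lfloor\theta\rfloor+[0,1]^k$ and*
$$\mathbb E\xi=0,\qquad F\xi=F\xi',\qquad \|\xi'\|_1\le s,\qquad \mathbb E\|\xi'\|_1\le s/2.$$

*Proof.* Intersect the cube with $\{x:Fx=F\theta\}$, and draw a vertex of this polytope with mean $\theta$. It has at most $s$ fractional coordinates. Round each of them up or down at random, preserving its mean. Let $\xi$ be the total change and $\xi'$ the change in the second step. A coordinate with fractional part $f$ contributes $2f(1-f)\le1/2$ to $\mathbb E\|\xi'\|_1$. □

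Now let $W=(I,w_{m+1},\dots,w_n)$ be an $m\times n$ matrix with entries in $[-1,1]$. For $i>m$, let $k_i$ be a positive integer, and obtain $p_i\in\mathbb Z^m$ by rounding each entry of $k_iw_i$ to a nearest integer. Then $\|p_i\|_\infty\le k_i$. Suppose that $\|k_iw_i-p_i\|_\infty\le\tau$ for all $i>m$, and define
$$A:=\Big(I,\frac{p_{m+1}}{k_{m+1}},\dots,\frac{p_n}{k_n}\Big),\qquad \Lambda:=A\mathbb Z^n,\qquad K:=\max\{1,k_{m+1},\dots,k_n\}.\tag{1}$$
Since $A$ is rational, $\Lambda$ is a lattice, and it contains $\mathbb Z^m$.

LEMMA 2. *If $x\in\mathbb R^n$ and $Ax\in\Lambda$, there is a random vector $U$ with*
$$x+U\in\mathbb Z^n,\qquad \mathbb EU=0,\qquad\|U\|_\infty\le2mK,\qquad\mathbb E\|WU\|_1\le m^2\tau.$$

*Proof.* Choose $x^0\in\mathbb Z^n$ with $Ax^0=Ax$. The integer vectors $v_i:=k_ie_i-(p_i,0)$, $i>m$, form a basis of $\ker A$, so $x=x^0+\sum_{i>m}\theta_iv_i$ for some $\theta$. Apply Lemma 1 with $s=2m$ and $F\xi=(\sum_i\xi_ip_i,\ \sum_i\xi_iWv_i)$, and set $U:=\sum_i\xi_iv_i$. Then $x+U$ is integer and $\mathbb EU=0$.

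For $i>m$ we have $|U_i|\le k_i$. The first $m$ coordinates of $U$ form the vector $-\sum_i\xi_i'p_i$, whose entries are bounded by $2mK$ in absolute value. Finally, $WU=\sum_i\xi_i'(k_iw_i-p_i)$, so $\mathbb E\|WU\|_1\le m\cdot m\tau$. □

### 4.2. Mixed-integer rounding for high volume systems

We first take $P=\mathbb R^n_+$ and $q(y)=(d_0-dy)^+$. The result that we strengthen is the following.

PROPOSITION 1 **(Theorem 1 of Bodur and Luedtke 2014).** *Let $\beta>0$ and $f_i:=\beta d_i-\lfloor\beta d_i\rfloor$ for $i=0,\dots,n$. If $f_0>0$, then*
$$z\ge\phi_\beta(y):=\frac{f_0\lceil\beta d_0\rceil}{\beta}-\sum_{i=1}^n\frac{\min\{f_0\lceil\beta d_i\rceil,\ f_i+f_0\lfloor\beta d_i\rfloor\}}{\beta}\,y_i\tag{2}$$
*is valid for $Z$.*

When $f_0=0$, formula (2) reads $z\ge0$, which is also valid. The minimum in (2) equals
$$\min_{j\in\mathbb Z}\{f_0j+(\beta d_i-j)^+\}.\tag{3}$$
If $j=\pi_i$ attains (3) for each $i$, then (2) is the basic MIR inequality for the integer quantity $\pi y$ and the nonnegative quantity $\beta z+\sum_i(\beta d_i-\pi_i)^+y_i$. Thus each inequality (2) is valid for some $Z^\pi$ defined by one integer row.

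We now choose the scaling parameters. Fix $\rho\ge4$ and $\bar y\in\mathbb R^n_+$, and let
$$S:=\{i:\bar y_i\ge\rho\},\qquad\Delta:=\max_{i\in S}|d_i|,\qquad\Delta_0:=\max\{|d_i|:0<\bar y_i<\rho\},$$
where an empty maximum is zero. If $\Delta=0$, set $\mathcal B:=\emptyset$.

Otherwise, number the variables so that $1\in S$ and $|d_1|=\Delta$, and let $R:=\lfloor(\rho-1)/2\rfloor$. For $i\in S$, let $p_i/k_i$ be the last continued fraction convergent of $d_i/d_1$ with denominator at most $R$. It is in lowest terms and satisfies $|k_id_i/d_1-p_i|\le1/(R+1)$ (Schrijver 1986, §6.1). Let $Q$ be the least common multiple of the $k_i$, and define
$$\pi_i:=\operatorname{sgn}(d_1)\frac{Qp_i}{k_i}\ \ (i\in S),\qquad\pi_i:=0\ \ (i\notin S),\qquad\mathcal B:=\Big\{\frac{\pi_i}{d_i}:\pi_i\ne0\Big\}.\tag{4}$$
If $\pi_i\ne0$, then $d_i$ is nonzero and has the same sign. Hence $\mathcal B$ consists of at most $n$ positive numbers. For rational data, it can be computed in polynomial time.

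THEOREM 1. *Let $q(y)=(d_0-dy)^+$ on $\mathbb R^n_+$, with arbitrary real data. Let $\rho\ge4$ and $\bar y\in\mathbb R^n_+$, and let $V$ be the largest of $q(\bar y)$ and the values $\phi_\beta(\bar y)$, $\beta\in\mathcal B$. Then*
$$V\le q^*(\bar y)\le V+\frac{2\Delta}{\rho}+\frac{\Delta_0}{4}.$$
*In particular, the error is at most $2\Delta/\rho$ if every positive coordinate of $\bar y$ is at least $\rho$.*

*Proof.* The first inequality follows from Proposition 1. For the second, note that if $y\ge0$, $y+D\ge0$ and $\mathbb ED=0$, then
$$\mathbb Eq(y+D)\le q(y)+\mathbb E(-dD)^+=q(y)+\tfrac12\mathbb E|dD|.\tag{5}$$
Applying Lemma 1 to the fractional coordinates of $y$, with the single row $d$, therefore gives
$$q^*(y)\le q(y)+\tfrac14\max\{|d_i|:y_i\notin\mathbb Z\},\qquad y\ge0.\tag{6}$$
This settles the case $\Delta=0$, so assume $\Delta>0$. Let $\pi_0:=\lfloor\pi\bar y\rfloor$ and $\lambda:=\pi\bar y-\pi_0$.

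*Step 1. There is a random vector $X\ge0$ with $\mathbb EX=\bar y$, $\pi X\in\{\pi_0,\pi_0+1\}$ and $\mathbb Eq(X)\le V$.*

If $\lambda=0$, take $X=\bar y$. Otherwise, let
$$\mathcal U:=\{u:0\le u\le\bar y,\ \pi u=\lambda(\pi_0+1)\}.$$
This polytope contains $\lambda\bar y+\lambda(1-\lambda)e_1/\pi_1$. For $u\in\mathcal U$, let $X$ equal $u/\lambda$ with probability $\lambda$ and $(\bar y-u)/(1-\lambda)$ otherwise. All requirements except the last hold, and
$$\mathbb Eq(X)=a(u)^++b(u)^+=\max\{q(\bar y),a(u),b(u)\},$$
where $a(u):=\lambda d_0-du$ and $b(u):=(1-\lambda)d_0-d\bar y+du$.

It suffices to show that $\min_{\mathcal U}a\le V$ and $\min_{\mathcal U}b\le V$. Indeed, if $b>V$ at a minimizer of $a$, move toward a minimizer of $b$ until $b=V$. At that point $a=d_0-d\bar y-V\le0\le V$.

By linear programming duality,
$$\max_{\mathcal U}du=\min_{r\in\mathbb R}\Big\{r\lambda(\pi_0+1)+\sum_i(d_i-r\pi_i)^+\bar y_i\Big\},$$
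$$\min_{\mathcal U}du=\max_{r\in\mathbb R}\Big\{r\lambda(\pi_0+1)-\sum_i(r\pi_i-d_i)^+\bar y_i\Big\}.$$
Each optimum on the right is attained at a breakpoint, that is, at $r=1/\beta$ for some $\beta\in\mathcal B$. For any such $r$, put $f:=d_0/r-\pi_0$ and $\sigma:=\sum_i(d_i-r\pi_i)^+\bar y_i$. Since $d\bar y\le r(\pi_0+\lambda)+\sigma$ and $\sigma\ge0$,
$$q(\bar y)\ge r(f-\lambda)^+-\sigma.\tag{7}$$

With the $r$ that solves the first dual problem, $\min_{\mathcal U}a=r\lambda(f-1)-\sigma$. As $\lambda(f-1)\le(f-\lambda)^+$, this is at most $q(\bar y)$ by (7).

With the $r$ that solves the second, $\min_{\mathcal U}b=rf(1-\lambda)-\sigma$. If $f\notin(0,1)$, then $f(1-\lambda)\le(f-\lambda)^+$, and (7) applies again. If $f\in(0,1)$, then $\beta=1/r$ has $f_0=f$ and $\lceil\beta d_0\rceil=\pi_0+1$. Using $j=\pi_i$ in (3),
$$V\ge\phi_\beta(\bar y)\ge rf(\pi_0+1-\pi\bar y)-\sigma=\min_{\mathcal U}b.$$

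*Step 2. Rounding $X$.*

The vector $X$ may lie on the boundary of $\mathbb R^n_+$, so we move it inward before rounding. We use Lemma 2 on the coordinates in $S$, with $m=1$, $W=(d_i/d_1)_{i\in S}$ and $\tau=1/(R+1)$. Here $\Lambda=Q^{-1}\mathbb Z$, so the lemma applies whenever $\pi x\in\mathbb Z$. Also $K\le\min\{R,Q\}$. Define
$$X^c:=\bar y+\frac{\pi X-\pi\bar y}{\pi_1}e_1,\qquad\eta:=\frac{2K}{\rho-1}\in(0,1].$$
Then $\pi X^c=\pi X$, $\mathbb EX^c=\bar y$, and
$$\mathbb E|d(X^c-\bar y)|=\frac{2\lambda(1-\lambda)\Delta}{Q}\le\frac{\Delta}{2K}.$$
Given $X$, take $U$ from Lemma 2 for the point $(1-\eta)X+\eta X^c$, with $U_i=0$ for $i\notin S$. Set
$$Y:=(1-\eta)X+\eta\,(X^c+U/\eta).$$
The point $X^c+U/\eta$ differs from $\bar y$ only on $S$, and by at most $1+(\rho-1)$ in each coordinate. It is therefore nonnegative. By convexity and (5),
$$\mathbb Eq(Y)\le(1-\eta)V+\eta q(\bar y)+\frac{\eta\Delta}{4K}+\frac{\Delta}{2(R+1)}\le V+\frac{3\Delta}{2(\rho-1)}\le V+\frac{2\Delta}{\rho}.$$
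Finally, $Y\ge0$ has mean $\bar y$, is integer on $S$, and vanishes wherever $\bar y$ does. Hence (6) gives $q^*(\bar y)\le\mathbb Eq^*(Y)\le\mathbb Eq(Y)+\Delta_0/4$. □

The move in Step 2 is cheap because two effects cancel. Large denominators require more room for rounding, but they also bring the hyperplanes $\pi y\in\mathbb Z$ closer together.

COROLLARY 1. *Let $q(y)=\max\{d_0^1-d^1y,\ d_0^2-d^2y\}$ on $\mathbb R^n_+$, and suppose every positive coordinate of $\bar y\in\mathbb R^n_+$ is at least $\rho\ge4$. Form $\phi_\beta$ and $\mathcal B$ from $d_0=d_0^2-d_0^1$ and $d=d^2-d^1$. Then the two given inequalities and the valid inequalities*
$$z\ge d_0^1-d^1y+\phi_\beta(y),\qquad\beta\in\mathcal B,\tag{8}$$
*have error at most $2\|d^2-d^1\|_\infty/\rho$ at $\bar y$.*

*Proof.* Subtract $d_0^1-d^1y$ from $q$ and apply Theorem 1. □

Inequality (8) is inequality (18) of Bodur and Luedtke (2014). The set $\mathcal B$ does not depend on the constant terms, and it depends on $\bar y$ only through $S$. Thus one list of at most $n+2$ inequalities has the stated accuracy on the whole region $y\ge\rho\mathbf 1$.

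### 4.3. More than two inequalities

We return to general $P$ and $\mathcal L$. Given $\bar y\in P$ and $\rho\ge1$, let $B$ be the set of points $y$ with $\|y-\bar y\|_\infty\le\rho$ that vanish wherever $\bar y$ does.

ASSUMPTION 1. *We have $B\subseteq P$. On $B$, the function $q$ is the maximum over a subset $\mathcal L'\subseteq\mathcal L$. The vectors $d^\ell-d^{\ell'}$, $\ell,\ell'\in\mathcal L'$, span a space of dimension at most $m$, and their entries are at most $\Delta$ in absolute value.*

The condition on the dimension holds whenever $|\mathcal L'|\le m+1$. Nothing is required of the other inequalities or of $P$ outside $B$.

THEOREM 2. *Suppose Assumption 1 holds with $m\ge1$ and $\rho\ge1$. There is an integer matrix $\Pi$ with $m$ rows such that*
$$q^*(\bar y)-q^\Pi(\bar y)\le108\,m^2\Delta\rho^{-1/m}.\tag{9}$$
*If $m$ is fixed, the data are rational and $\mathcal L'$ is given, then $\Pi$ and a valid inequality for $Z$ with right-hand side $q^\Pi(\bar y)$ at $\bar y$ can be found in polynomial time.*

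*Proof.* As $P\subseteq\mathbb R^n_+$, a convex combination of points of $P$ that equals $\bar y$ uses only points that vanish wherever $\bar y$ does. We may therefore delete those coordinates and give $\Pi$ zero columns there.

If the differences now span $\{0\}$, then $q$ is affine on $B$ and $q^*(\bar y)=q(\bar y)$. Otherwise, since the bound in (9) increases with $m$ and $\Pi$ may have zero rows, we may assume that they span a space of dimension exactly $m$. If $m=n$, take $\Pi=I$. So let $1\le m<n$.

*Step 1. Normalization.* Take a matrix whose rows form a basis of this space. Move to the front $m$ columns with the largest absolute determinant, and multiply on the left by the inverse of that submatrix. By Cramer's rule, the result $W=(I,w_{m+1},\dots,w_n)$ has entries in $[-1,1]$.

Let $\psi(u):=\max_{\ell,\ell'\in\mathcal L'}(d^\ell-d^{\ell'})u$. Then $\psi(u)\le\Delta\|u\|_1$. Since $\psi(u)$ depends only on $Wu$, we also have $\psi(u)=\psi((Wu,0))\le\Delta\|Wu\|_1$. After subtracting from $q$ one of the affine functions indexed by $\mathcal L'$,
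$$q(y')\le q(y)+\psi(y'-y),\qquad y,y'\in B.\tag{10}$$
Lemma 1 with $F=W$ then gives
$$q^*(y)\le q(y)+m\Delta/2\qquad\text{if }\|y-\bar y\|_\infty\le\rho-1.\tag{11}$$

Let $T:=\lfloor\frac12(\rho/(4m+2))^{1/m}\rfloor$, and note that $(4m+2)^{1/m}\le6$. If $T=0$, then $\rho^{1/m}<12$, and (11) implies (9) for any $\Pi$. So assume $T\ge1$. Then $\rho\ge12$ and $\tau:=1/T\le24\rho^{-1/m}$.

By (11), the convex function $q^*$ is finite near $\bar y$. Hence there is an affine function $h\le q^*$ with $h(\bar y)=q^*(\bar y)$. For $\delta\in\mathbb R^m$, write $\hat\delta:=(\delta,0)\in\mathbb R^n$. If $\|\delta\|_\infty\le1$, then (10) and (11) give
$$h(\bar y+\hat\delta)\le q(\bar y)+\tfrac32m\Delta\le h(\bar y)+\tfrac32m\Delta.$$
As $h$ is affine, it follows that
$$|h(y+\hat\delta)-h(y)|\le\tfrac32m\Delta\|\delta\|_\infty\qquad\text{for all }y,\delta.\tag{12}$$

*Step 2. Choice of $\Pi$.* Let $\langle v\rangle$ be the distance from $v$ to $\mathbb Z^m$ in the maximum norm. For $i>m$, let $k_i$ be the *smallest* positive integer with $\langle k_iw_i\rangle\le\tau$. The pigeonhole principle gives $k_i\le T^m$. Define $A$, $\Lambda$ and $K$ by (1). Let the columns of $G$ be a basis of $\Lambda$, and set $\Pi:=G^{-1}A$. This matrix is integer, and $\Pi x\in\mathbb Z^m$ if and only if $Ax\in\Lambda$.

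Choose $i$ with $k_i=K$, and put $a:=p_i/K\in\Lambda$. For integers $1\le l\le K/2$, the minimality of $k_i$ gives $\langle la\rangle\ge\langle lw_i\rangle-l\tau/K>\tau/2$. Since $\langle la\rangle=\langle(K-l)a\rangle$,
$$\langle la\rangle>\tau/2,\qquad l=1,\dots,K-1.\tag{13}$$

*Step 3. The inequality $z\ge h(y)$ is nearly valid for $Z^\Pi$.* Fix $x\in P$ with $Ax\in\Lambda$. Let $\eta_0:=(2m+1)K/\rho$ and $J:=\lfloor1/(2\eta_0)\rfloor$. Consider the points
$$j\eta_0A(\bar y-x)+la,\qquad j=0,\dots,J,\quad l=0,\dots,K-1.$$
There are $(J+1)K>\rho/(4m+2)\ge(2T)^m$ index pairs. Thus two of the points lie, modulo $\mathbb Z^m$, in a common cube of side $\tau/2$. By (13), they have different values of $j$. Subtracting them yields $\eta\in[\eta_0,1/2]$ and $\delta\in\mathbb R^m$ with
$$\|\delta\|_\infty\le\tau/2,\qquad\eta A(\bar y-x)+\delta\in\Lambda.$$

The point $x':=(1-\eta)x+\eta\bar y+\hat\delta$ therefore satisfies $Ax'\in\Lambda$. Take $U$ from Lemma 2 for $x'$. The integer vector $x'+U$ equals
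$$(1-\eta)x+\eta\big(\bar y+(\hat\delta+U)/\eta\big).$$
The second point in this convex combination lies in $B$, because $\|\hat\delta+U\|_\infty\le(2m+1)K=\eta_0\rho$. Using $h\le q$ on $\mathbb Z^n$, convexity and (10),
$$h(x')\le\mathbb Eq(x'+U)\le(1-\eta)q(x)+\eta q(\bar y)+\Delta\tau(m/2+m^2).$$
On the other hand, (12) and $h(\bar y)\ge q(\bar y)$ give
$$h(x')\ge(1-\eta)h(x)+\eta q(\bar y)-\tfrac34m\Delta\tau.$$
Since $\eta\le1/2$, we conclude that
$$h(x)-q(x)\le2\Delta\tau\big(m^2+\tfrac54m\big)\le108\,m^2\Delta\rho^{-1/m}.$$
So $z\ge h(y)-108m^2\Delta\rho^{-1/m}$ is valid for $Z^\Pi$. Evaluating it at $\bar y$ proves (9).

*Step 4. Computation.* For fixed $m$, the columns in Step 1 can be found by enumeration. Each $k_i$ solves an integer program in $m+1$ variables, and $G$ is obtained from a Hermite normal form. The set $Z^\Pi$ is the projection of a rational mixed-integer set with $m$ integer variables, so its convex hull is a rational polyhedron whose facets have polynomial encoding length.

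Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time (Lenstra 1983). By the equivalence of optimization and separation (Grötschel et al. 1988), we can therefore solve $\min\{z:(z,\bar y)\in\operatorname{conv}Z^\Pi\}$ and its dual in polynomial time. The dual solution gives the inequality. □

### 4.4. Limits on further improvements

Our lower bounds embed a knapsack equation in a high volume instance. We first recall how several equations are combined into one.

LEMMA 3. *Given integer equations $E_jx=b_j$, $j=1,\dots,p$, and $\mathbf 1x=b_0$ with integer $b_0\ge1$, one can find in polynomial time a linear combination $cx=c_0$ of them, with $c$ and $c_0$ positive and integer, that has the same nonnegative integer solutions as the system.*

*Proof.* Let $M_1:=1+\max_j(\|E_j\|_\infty b_0+|b_j|)$ and $(g,g_0):=\sum_jM_1^j(E_j,b_j)$. Let $M_2:=1+\|g\|_\infty(b_0+1)+|g_0|$ and $(c,c_0):=M_2(\mathbf 1,b_0)+(g,g_0)$.

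Suppose $x$ is a nonnegative integer solution of $cx=c_0$. If $\mathbf 1x\ne b_0$, then $|gx-g_0|<M_2|\mathbf 1x-b_0|$, a contradiction. So $\mathbf 1x=b_0$ and $gx=g_0$. Each residual $E_jx-b_j$ is then smaller than $M_1$ in absolute value. The first nonzero residual would have to be divisible by $M_1$, so all are zero. □

Let $c\in\mathbb Z^k$ and $c_0\in\mathbb Z$ be positive, and let $\bar x\ge0$ satisfy $c\bar x=c_0$. Put $\Sigma:=\sum_ic_i$ and $N:=2\Sigma c_0\nu$, where $\nu$ is a positive integer. For $y=(x,t)\in\mathbb R^k_+\times\mathbb R^m_+$, define
$$s:=cx-c_0,\qquad u_j:=t_j-N^m-\frac{s}{N^j},\qquad q(y):=\max\Big\{u_1,\dots,u_m,-\sum_{j=1}^mu_j\Big\}.\tag{14}$$
This instance has $m+1$ inequalities, whose coefficients differ by at most $\Delta=2$. The $m+1$ terms in the maximum sum to zero, so $q(y)\ge\|u\|_\infty/m$.

The integer vector $v:=((N^m/\Sigma)\mathbf 1;\,N^{m-1},\dots,N,1)$ increases $s$ by $N^m$ and leaves $u$ unchanged. Define
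$$\bar y:=(\bar x,N^m\mathbf 1)+v/2,\qquad\rho:=N^m/(2\Sigma)\ge\nu.$$
Every coordinate of $\bar y$ is at least $\rho$.

LEMMA 4. *For the instance (14), the following hold.*

*(i) If $cx=c_0$ has no solution in $\mathbb Z^k_+$, then $q^*(\bar y)\ge\Delta\rho^{-1/m}/(16m\Sigma)$.*

*(ii) If $\bar x$ is the midpoint of nonnegative solutions $x',x''$ of $cx=c_0$, and $\Pi(x',0)$ and $\Pi(x'',0)$ are integer, then $q^\Pi(\bar y)=0$.*

*Proof.* (i) At a nonnegative integer point, $s$ is a nonzero integer and $s\ge-c_0>-N^m$. If also $s<N^m$, let $j\le m$ be the smallest index such that $N^j$ does not divide $s$. Then $s/N^j$ is a noninteger multiple of $1/N$, so $|u_j|\ge1/N$ and $q\ge1/(mN)$. As $q\ge0$ everywhere, the inequality
$$z\ge\frac1{2mN}\Big(1-\frac{s}{N^m}\Big)$$
is valid for $Z$. At $\bar y$ we have $s=N^m/2$, so $q^*(\bar y)\ge1/(4mN)$. The claim follows from $N\le2\Sigma\rho^{1/m}$ and $\Delta=2$.

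(ii) The point $\bar y$ is the midpoint of $(x',N^m\mathbf 1)$ and $(x'',N^m\mathbf 1)+v$. At both points, $q=0$ and $\Pi y$ is integer. □

THEOREM 3. *Fix $m\ge1$. Consider instances with $P=\mathbb R^n_+$ and $\bar y\ge\rho\mathbf 1$ that satisfy Assumption 1 with $\mathcal L'=\mathcal L$ and $\Delta=2$.*

*(a) For every $\rho\ge1$, some instance has $q^*(\bar y)-q^\Pi(\bar y)\ge\Delta/4$ for all integer $\Pi$ with fewer than $m$ rows.*

*(b) For every $r\ge1$ there is $\gamma>0$ such that, for arbitrarily large $\rho$, some instance with $m+1$ inequalities has $q^*(\bar y)-q^\Pi(\bar y)\ge\gamma\Delta\rho^{-1/m}$ for all integer $\Pi$ with $r$ rows.*

*(c) For any constants $\gamma,\varepsilon>0$, it is NP-hard to compute $q^*(\bar y)$ within $\gamma\Delta\rho^{-1/m-\varepsilon}$ for rational instances with $m+1$ inequalities, where $\rho$ and the data are given in binary.*

*Proof.* (a) Let $n=m$, $\bar y=(\lceil\rho\rceil+\frac12)\mathbf 1$ and $q(y)=\|y-\bar y\|_1$. Then $q\ge m/2$ at integer points. As $\Pi$ has fewer than $m$ rows, there is a nonzero $\omega\in\{0,1\}^m$ with $\Pi\omega\equiv0\pmod2$. The two points $\bar y\pm(\mathbf 1-\omega)/2$ have integer $\Pi y$ and $q\le(m-1)/2$.

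(b) Let $\Omega:=\{0,1\}^{r+1}$. Consider the following system in the variables $a,a'\in\mathbb R^{r+1}$ and $b_\omega$, $\omega\in\Omega$:
$$a+a'=\mathbf 1,\qquad b_\omega=2\sum_{j:\omega_j=0}a_j+2\sum_{j:\omega_j=1}a_j'-1,\quad\omega\in\Omega.$$
Its solutions are the values of an affine map $x(a)=(a,a',b)$ with integer coefficients. Their coordinates sum to $r+1+2^{r+1}r$. There is no nonnegative integer solution, because $a=\omega$ forces $b_\omega=-1$. However, $x(a)\ge0$ whenever $a\in[0,1]^{r+1}$ has a coordinate equal to $1/2$.

Obtain $cx=c_0$ from Lemma 3, and form the instance (14) with $\bar x=x(\mathbf 1/2)$. Given $\Pi$, write $\Pi(x(a),0)=\Pi'a+\pi'$ with $\Pi'$ and $\pi'$ integer. Choose a nonzero $\omega\in\Omega$ with $\Pi'\omega\equiv0\pmod2$. Then Lemma 4(ii) applies to $x(\omega/2)$ and $x(\mathbf 1-\omega/2)$. Together with Lemma 4(i), this proves the claim with $\gamma=1/(16m\Sigma)$, since $\nu$ is arbitrary.

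(c) Given positive integers $g_1,\dots,g_p$, the NP-complete Partition problem (Karp 1972) asks whether the system $a+a'=\mathbf 1$, $ga=ga'$ has a nonnegative integer solution. The coordinates of any solution sum to $p$. Apply Lemma 3, and form the instance (14) with $\bar x=\mathbf 1/2$ and $\nu=\lceil32\gamma m\Sigma+1\rceil^{\lceil1/\varepsilon\rceil}$. Its size is polynomial.

If $x'$ is a nonnegative integer solution, then so is $\mathbf 1-x'$, and Lemma 4(ii) with $\Pi=I$ gives $q^*(\bar y)=0$. If there is none, Lemma 4(i) and $\rho^\varepsilon>32\gamma m\Sigma$ give $q^*(\bar y)>2\gamma\Delta\rho^{-1/m-\varepsilon}$. The stated accuracy distinguishes the two cases. □

Part (b) with $m=r=1$ shows that using every $\beta>0$ in Corollary 1 could improve only the constant. Part (a) shows that, for $m\ge2$, one round of MIR inequalities cannot replace the cuts of Theorem 2.

### 4.5. Suggested use in a branch-and-cut algorithm

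Consider a master problem with objective term $\alpha\sum_{t\in\mathcal T}z_t$, where $\alpha>0$ and each $z_t$ is constrained only by cuts that bound it from below. Given an optimal solution of its relaxation, let $\rho$ be the smallest positive staffing level, and suppose $\rho\ge4$. For each selected pair of inequalities, we suggest computing $\mathcal B$ from (4) and adding the most violated inequality (8).

Suppose that none of these inequalities is violated, and that $\Delta$ bounds the coefficient differences in each pair. By Corollary 1, increasing every $z_t$ by $2\Delta/\rho$ satisfies every inequality that is valid for a selected pair over the nonnegative integers. Adding all such inequalities could therefore raise the current bound by at most $2\alpha|\mathcal T|\Delta/\rho$.

## 5. Numerical illustration

We consider two server types with service rates $1$ and $0.9$, the ratio used by Bodur and Luedtke (2014). For a positive integer $j$, let
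$$q(y)=(171j+0.05-y_1-0.9y_2)^+,\qquad\bar y=(90j+0.05,\ 90j),\qquad\rho=90j.$$
Then $q(\bar y)=0$, and (4) gives $\pi=(10,9)$ and $\mathcal B=\{10\}$. Table 1 compares this choice with the values $1$ and $10/9$ given by their rule.

**Table 1.** MIR inequalities for three scaling parameters.

| $\beta$ | $\phi_\beta(y)$ | $\phi_\beta(\bar y)$ |
|---|---|---|
| $1$ | $(171j+1-y_1-y_2)/20$ | $(0.95-9j)/20<0$ |
| $10/9$ | $(190j+1-2y_1-y_2)/20$ | $(0.9-80j)/20<0$ |
| $10$ | $(1710j+1-10y_1-9y_2)/20$ | $1/40$ |

The point $\bar y$ is the average of $(90j,90j)$, $(90j+1,90j-1)$ and $(90j-9,90j+10)$ with weights $9/20$, $1/2$ and $1/20$. Their average cost is $1/40$, so $q^*(\bar y)=1/40$. The new choice is exact, whereas the earlier rule leaves the entire error for every $j$.

It matters that (4) approximates the coefficients instead of clearing their denominators. For $j=1$, change the second rate to $0.9001$ and the constant term to $171.059$. Scaling by the common denominator $10^4$ gives only $z\ge0$. Rule (4) still produces $\pi=(10,9)$, and $\phi_{10}(\bar y)=0.0205$.

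## 6. Concluding remarks

We have shown that, for two Benders inequalities in nonnegative integer variables, at most $n$ MIR inequalities give error at most $2\Delta/\rho$ at a point whose positive coordinates are at least $\rho\ge4$. Under Assumption 1, $m$ integer combinations give error $O(m^2\Delta\rho^{-1/m})$. The exponent is optimal for any fixed number of integer combinations and, unless P = NP, for any polynomial-time method.

These guarantees concern the strength of cuts at a given point. They do not bound the integrality gap of a complete scheduling model, in which the staffing levels of different periods are linked. We have not optimized the constants, and the effect of the new scaling parameters on solution times remains to be tested.
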